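# The exact rate at which weak dependence forces randomness, with applications to copulas and exponential mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rates of η-weak dependence that force a stationary sequence to be a function of independent innovations. Write $\eta_r=e^{-r\omega(r)}$ with $\omega$ nondecreasing, and let $T_k$ be a tower of $k$ twos. If $\sum_k1/\omega(T_k)$ converges, every η-dependent stationary sequence is a Bernoulli shift. If it diverges, as it does for every geometric rate, there is an η-dependent sequence of fair bits with zero entropy. We apply this result to conditional copulas. We also obtain a smooth diffeomorphism with a nonatomic invariant measure that has zero entropy and is exponentially mixing of all orders. This answers a question of Dolgopyat, Kanigowski and Rodriguez-Hertz.

**Keywords:** Weak dependence, Bernoulli shifts, entropy, conditional copulas, exponential mixing.

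**AMS classification (2020):** 60G10, 37A35, 37A25, 62H05

## 1. Introduction

This paper asks how much randomness a weakly dependent sequence must contain. Doukhan and Louhichi [7] proposed to replace mixing conditions by covariance bounds for Lipschitz functions. Under one of these conditions, η-dependence, Doukhan, Fermanian and Lang [6] prove central limit theorems for empirical and copula processes, and use them to study whether a copula depends on past observations. All their examples are Bernoulli shifts, that is, functions of an iid sequence. One would like to know whether a fast rate of η-dependence characterizes such models, or at least implies that the remote past is forgotten.

We find the exact threshold, and it lies beyond all geometric rates. Let $\log^*$ denote the iterated logarithm. The rate $\exp(-r(\log^*r)^{1+\epsilon})$ forces a Bernoulli shift. The rate $\exp(-r\log^*r)$ allows a sequence of fair bits whose remote past determines all its values.

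Mixing conditions behave differently. For finite-valued sequences, β-mixing implies the Bernoulli property (Friedman and Ornstein [10]). So does α-mixing at a supergeometric rate (Martin [11]), and α-mixing at any rate excludes zero entropy for a nonconstant sequence; see Bradley [1], sections 2.5 and 2.7. Zero entropy is known to be compatible with ergodic-theoretic mixing and $N$-tuplewise independence (Flaminio [9]), and with the central limit theorem for smooth observables (Dolgopyat, Dong, Kanigowski and Nándori [4]). On the other hand, Dolgopyat, Kanigowski and Rodriguez-Hertz [5] prove that a $C^{1+\alpha}$ diffeomorphism that is exponentially mixing for a smooth measure is Bernoulli. They ask whether exponential mixing for a general nonatomic measure implies even positive entropy. Our example shows that it does not.

The threshold comes from the following idea. At a gap $r$, η-dependence controls arbitrary events only on windows of length at most about $1/\eta_r$. To compare a sequence with independent blocks, one must therefore cut new gaps each time the scale is exponentiated. The $k$-th round discards a proportion of the observations of order $1/\omega(T_k)$. When these losses are summable, the comparison succeeds. When they are not, we remove a corresponding amount of entropy at each round, by imposing long parity checks that create very little correlation across any large gap.

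Section 2 gives the definitions and the main theorem. Section 3 applies it to copulas and to smooth dynamics. The remaining proofs are in section 4.

## 2. Definitions and main result

### 2.1. Weak dependence

All processes are indexed by $\mathbb Z$ and strictly stationary. Time intervals are intervals of integers, and $X_I=(X_t)_{t\in I}$. Lipschitz constants refer to the $\ell^1$ norm.

**Definition 1** ([7], as used in [6]). *An $\mathbb R^d$-valued process $X$ is η-dependent, with coefficients $\eta_r\to0$, if*

$$|\mathrm{cov}(f(X_{i_1},\dots,X_{i_u}),g(X_{j_1},\dots,X_{j_v}))|\le(u\,\mathrm{Lip}f+v\,\mathrm{Lip}\,g)\,\eta_r\tag{1}$$

*whenever $r\ge1$, $i_1\le\dots\le i_u\le j_1-r$, $j_1\le\dots\le j_v$, and $f,g$ are Lipschitz and bounded by 1.*

**Definition 2.** *A process is a Bernoulli shift if it has the law of $(G((\xi_{t-j})_{j\in\mathbb Z}))_{t\in\mathbb Z}$, for some measurable $G$ and some iid real sequence $\xi$.*

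We write $\log$ for the logarithm to base 2 and $H$ for Shannon entropy. A finite-valued process has entropy

$$h(X)=\inf_n n^{-1}H(X_{[1,n]})=H(X_0\mid X_{-1},X_{-2},\dots).$$

If $h(X)=0$, the whole sequence is almost surely a function of $X_{(-\infty,-k]}$, for every $k$. A general process has zero entropy if all its finite-valued stationary codings do. A nonconstant Bernoulli shift has positive entropy. For these facts see [12] and [14].

For random elements $U,U'$, let $\alpha(U,U')$ be the supremum of $|\mathrm{cov}(f(U),g(U'))|$ over $|f|,|g|\le1$. This is four times Rosenblatt's coefficient. Set

$$\alpha_X(r,w)=\alpha(X_{(-w,0]},X_{[r,r+w)}),\qquad\alpha_X(r)=\sup_w\alpha_X(r,w).$$

The process is *finitely dependent* if $\alpha_X(r)=0$ for some $r$. A *block code of radius $m$* is a map of the form $\Phi(x)_t=\phi(x_{t-m},\dots,x_{t+m})$.

### 2.2. Examples

1. **Bernoulli shifts.** The autoregressive, Volterra and LARCH models in section 2.2 of [6] are η-dependent Bernoulli shifts.

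2. **Gaussian sequences.** Take a stationary Gaussian sequence whose spectral measure is singular and whose covariances tend to zero. It has zero entropy, and it is η-dependent by the Gaussian covariance inequality (see [3]). Its covariances are not square summable, so only slow rates arise in this way.

3. **Information in remote digits.** Let $X_t=\sum_j3^{-k(j)}\xi_{t-j}$, with independent fair bits $\xi_j$ and an injective map $k:\mathbb Z\to\mathbb N$. Its coefficients can decrease arbitrarily fast, and yet $X_0$ determines the whole sequence. This prediction requires infinite precision, which is why we measure randomness by entropy.

### 2.3. The threshold

Let $T_0=1$, $T_{k+1}=2^{T_k}$, and $\log^*r=\min\{k\ge1:T_k\ge r\}$.

**Theorem 1.** *Let $\omega$ be positive and nondecreasing, and put $\eta_r=e^{-r\omega(r)}$.*

*(i) Assume $\sum_k1/\omega(T_k)<\infty$. Then every $\mathbb R^d$-valued process that is η-dependent with coefficients $O(\eta_r)$ is a Bernoulli shift.*

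*(ii) Assume $\sum_k1/\omega(T_k)=\infty$, and let $N\ge1$. Then there is a process of fair bits that is η-dependent with coefficients $\eta_r$, has zero entropy, and is such that any $N$ of its terms are independent. The same holds with uniform variables on $[0,1]$ in place of fair bits.*

**Remark 1.** Part (ii) covers constant $\omega$ and $\omega=\log^*$. Part (i) covers $\omega=(\log^*)^{1+\epsilon}$.

**Remark 2.** The causal condition of θ-dependence bounds the covariance in (1) by $v\,\mathrm{Lip}\,g\,\theta_r$. That bound extends to measurable functions of the entire past, so it makes the past tail σ-field trivial. The binary process in (ii) is therefore neither θ-dependent nor α-mixing, at any rate.

The next lemma reduces (ii) to estimates on finite windows. Let $f$ be a function of finitely many coordinates of a binary sequence. Denote by $V(f)$ the sum, over $t$, of the largest change of $f$ caused by flipping coordinate $t$. We shall prove inequalities of the form

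$$|\mathrm{cov}(f(X),g(X))|\le\gamma_r\,(V(f)+V(g)),\tag{2}$$

for all $|f|,|g|\le1$ depending on finitely many coordinates in $(-\infty,0]$ and $[r,\infty)$ respectively. They imply (1) with coefficients $\gamma_r$, because $V(f)\le u\,\mathrm{Lip}f$.

**Lemma 2.1.** *Let $0<\gamma_r\le2^{-r}$, $J_r=\lceil4/\gamma_r\rceil$ and $w_r=16^{J_r}$. Let $X$ be a finitely dependent binary process such that*

$$\alpha_X(r,w_r)\le\gamma_r/2\quad\text{for all }r\ge1.\tag{3}$$

*Then (2) holds for all $r\ge1$.*

*Proof.* Inequality (2) holds for large $r$ by finite dependence. We argue by downward induction. Assume it for all gaps larger than $r$, and put $J=J_r>r$ and $V=V(f)+V(g)$.

The sets $(-8q,-q]\cup[r+q,r+8q)$, for $q=J,8J,\dots,8^{J-1}J$, are disjoint. Choose $q$ so that the corresponding set contributes at most $V/J$ to $V$. Setting these coordinates to zero gives functions $f',g'$ with

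$$|\mathrm{cov}(f,g)-\mathrm{cov}(f',g')|\le V/J.$$

Write $f'=\sum_a1_af_a$ and $g'=\sum_b1_bg_b$. Here $a$ and $b$ run over the words on $(-q,0]$ and $[r,r+q)$, and $f_a$ and $g_b$ depend on coordinates in $(-\infty,-8q]$ and $[r+8q,\infty)$.

By homogeneity, (2) at gap $7q$ gives

$$|\mathrm{cov}(\phi,\psi)|\le2^{-7q}\big(V(\phi)\|\psi\|_\infty+\|\phi\|_\infty V(\psi)\big).$$

After subtracting a constant, $f_a$ is bounded by $\min(1,V(f))$, and similarly for $g_b$. Also $V(1_a1_bg_b)\le2q+V(g)$. Hence each of

$$\mathrm{cov}(f_a,1_a1_bg_b),\quad\mathrm{cov}(1_a1_b,g_b),\quad\mathrm{cov}(f_a,1_a),\quad\mathrm{cov}(1_b,g_b)$$

is at most $3q2^{-7q}V$ in absolute value. Put $\bar f=\sum_a1_a\mathbb Ef_a$ and $\bar g=\sum_b1_b\mathbb Eg_b$. Summing over $a$ and $b$,

$$|\mathrm{cov}(f',g')-\mathrm{cov}(\bar f,\bar g)|\le12q\,4^q2^{-7q}V\le V/q\le V/J.$$

Finally $q\le w_r$, $|\bar g|\le1$, and the oscillation of $\bar f$ is at most $V$. So (3) gives $|\mathrm{cov}(\bar f,\bar g)|\le\gamma_rV/2$. The three bounds add up to at most $\gamma_rV$. □

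## 3. Applications

### 3.1. Conditional copulas

Let $C_0$ be the uniform law on $[0,\frac12]^2\cup[\frac12,1]^2$, and let $C_1$ be the uniform law on the other two quadrants of the unit square. Both are copulas, with Spearman correlations $3/4$ and $-3/4$.

**Theorem 2.** *For every $c>0$ and $N\ge2$, there is a process $\mathbf Y$ in $[0,1]^2$, η-dependent with coefficients $e^{-cr}$, with the following properties.*

- *Each of its two coordinate sequences is iid. Any $N$ of the vectors $\mathbf Y_t$ are independent and uniform on the square.*
- *For every $k\ge1$, the conditional law of $\mathbf Y_t$ given $\mathbf Y_{(-\infty,t-k]}$ is $C_0$ or $C_1$, each with probability $1/2$. The quadrants visited up to time $t-k$ determine which one it is.*

Lemma 2.1 and theorems 1 and 2 of [6] apply to $\mathbf Y$. By pairwise independence, its empirical process and its empirical copula process have the same limits as for an iid uniform sample. The null hypothesis in section 3.3 of [6] also holds: the copula is the same given any box containing the previous observation. Nevertheless, the conditional copula given the whole past varies, and it is known arbitrarily far in advance.

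### 3.2. Exponential mixing

**Theorem 3.** *There are a $C^\infty$ diffeomorphism $F$ of the two-sphere and a nonatomic $F$-invariant probability $\mu$ of zero entropy with the following property. For all $\beta\in(0,1]$ and $p\ge2$ there are $C,c>0$ such that*

$$\Big|\int\prod_{j=1}^p\phi_j\circ F^{n_j}\,d\mu-\prod_{j=1}^p\int\phi_j\,d\mu\Big|\le Ce^{-c\min_j(n_{j+1}-n_j)}\prod_{j=1}^p\|\phi_j\|_{C^\beta}$$

*for all $n_1<\dots<n_p$ and all β-Hölder functions $\phi_j$.*

Question 1.4 of [5] asks whether an exponentially mixing nonatomic invariant measure of a $C^{1+\alpha}$ map must have positive entropy, the K property, or the Bernoulli property. All three answers are negative. The same question also asks whether the map must have positive topological entropy, and our example does not address that.

## 4. Proofs

### 4.1. Proof of theorem 1 (i)

For two laws on words of the same length, let $\bar d$ be the least expected proportion of differing letters over all couplings. We use two classical results.

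- (Shields [13]; see also [14], section IV.1.) An ergodic finite-valued process with $n$-block laws $\mu_n$ is a Bernoulli shift if $\sup_M\bar d(\mu_{nM},\mu_n^{\otimes M})\to0$ as $n\to\infty$.
- (Ornstein [12].) A process is a Bernoulli shift if its σ-field is the increasing limit of the σ-fields of finite-valued stationary codings that are Bernoulli shifts.

Choose a dense sequence $(s_l)$ of real numbers at which all $d$ marginal distribution functions of $X_0$ have a finite derivative. It suffices to verify Shields' condition for

$$W_t=(\mathbf 1\{X_{t,j}\le s_l\})_{j\le d,\ l\le p},$$

with $p$ fixed. Let $A$ be the alphabet of $W$, and $\mu_n$ its block laws.

We smooth the indicators as in lemma 2.1 of [6]. Replacing them by linear ramps of width $\epsilon$ changes $W_t$ with probability at most $C\epsilon$. A function of the indicators bounded by 1 has a multilinear extension that is bounded by 1 and 2-Lipschitz. Applying (1) with $\epsilon=\eta_r^{1/2}$ gives

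$$\alpha(W_I,W_J)\le C(|I|+|J|)\,e^{-r\omega(r)/2}\quad\text{if }\min J-\max I\ge r.\tag{4}$$

In particular $W$ is ergodic. Summing over the values of $W_J$, the total variation distance between the law of $(W_I,W_J)$ and the product of its two marginals is at most $|A|^{|J|}\alpha(W_I,W_J)$.

Put $\kappa=2\ln(8|A|)$ and $r_j=\lceil T_{j-1}+\kappa T_j/\omega(T_{j-1})\rceil$. Then $r_j\omega(r_j)\ge\kappa T_j$, and $r_j<T_j$ for large $j$. Cut $[1,T_{j+1}]$ into blocks of length $T_j$ and delete the last $r_j$ sites of each. We decouple the shortened blocks one at a time by (4). The total error is at most

$$CT_{j+1}^2|A|^{T_j}e^{-\kappa T_j/2}=C2^{-T_j}.$$

Therefore

$$d_j:=\bar d\big(\mu_{T_{j+1}},\mu_{T_j}^{\otimes T_{j+1}/T_j}\big)\le C2^{-T_j}+\frac{T_{j-1}+1}{T_j}+\frac{\kappa}{\omega(T_{j-1})}.$$

By hypothesis, $\epsilon_j=\sum_{i\ge j}d_i$ tends to zero. The triangle inequality gives $\bar d(\mu_{T_l},\mu_{T_j}^{\otimes T_l/T_j})\le\epsilon_j$ for all $l>j$. Restrict such a coupling to consecutive intervals of length $kT_j$, average over these intervals, and let $l\to\infty$. This yields

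$$\bar d(\mu_{kT_j},\mu_{T_j}^{\otimes k})\le\epsilon_j\quad\text{for all }k.\tag{5}$$

Now fill the cells of the grid of mesh $T_j$ with independent words of law $\mu_{T_j}$, and let $\pi$ be the resulting law on $[1,nM]$. By (5), $\bar d(\mu_{nM},\pi)\le\epsilon_j+T_j/n$. Applying (5) to the complete cells inside each block of length $n$ gives $\bar d(\mu_n^{\otimes M},\pi)\le\epsilon_j+2T_j/n$. Shields' condition follows. □

### 4.2. Proof of theorem 1 (ii)

Let $E_j$ be the $j$-th iterate of $x\mapsto2^x$. Call a process $Y$ *$m$-simple* if its alphabet has at most $m$ letters, it is a Markov chain of order $m$, and $\alpha_Y(m)=0$.

The main step lowers the entropy of a simple process. It is essential that the gap $R$ below does not depend on $n$.

**Proposition 1.** *There are absolute constants $c_0>0$ and $m_*$ with the following property. Let $m\ge m_*$, let $Y$ be $m$-simple with entropy $h\in[1/m,1]$, and let $\lambda\in[1,m]$. Put $R=E_4(m)$. For every integer $n\ge R$, there are processes $Z,Z'$ on a common alphabet and a block code $\Psi$ of radius at most $R$ such that $\Psi(Z)=Y$ and:*

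*(a) $Z'$ is $4n$-simple;*

*(b) $Z'_I$ and $Z_I$ have the same law for every set $I$ with $|I|\le\frac12\log n$;*

*(c) $h(Z')\le h-c_0h^2/\lambda$;*

*(d) $\alpha_{Z'}(r)\le2^{-\lambda r}$ for all $r\ge R$.*

The proof is in section 4.3. We first deduce the theorem.

Put $\bar\omega=1+2\omega$ and $\gamma_r=2^{-r\bar\omega(r)}$, so that $\gamma_r\le\min(\eta_r,2^{-r})$. Choose $k_0$ large, with $T_{k_0}\ge\max(N,m_*)$. Set

$$m_k=T_{k_0+10k},\qquad\lambda_k=4\bar\omega(m_{k+1}).$$

Since $\omega$ is positive and nondecreasing, $\sum_k1/\lambda_k=\infty$.

We construct $m_k$-simple processes $Y^k$ with nonincreasing entropies $h_k\le1$, together with block codes $\Phi_k$ of radius at most $m_k$. Each $X^k=\Phi_k(Y^k)$ will be binary and will satisfy (3). Start with iid fair bits $X^0=Y^0$.

If $\lambda_k>m_k$ or $h_k<1/m_k$, we skip step $k$ and keep the same process and code. Otherwise we apply proposition 1 to $Y^k$, with $m=m_k$, $\lambda=\lambda_k$ and $n=E_9(m)$. We put $Y^{k+1}=Z'$ and $\Phi_{k+1}=\Phi_k\circ\Psi$. This code has radius at most $2R$, and $m_{k+1}=2^n\ge8n$.

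Since $(4R+1)\cdot2E_7(m)\le\frac12E_8(m)=\frac12\log n$, property (b) shows that

$$X^{k+1}_I\text{ and }X^k_I\text{ have the same law whenever }|I|\le2E_7(m_k).\tag{6}$$

Let us verify (3) for $X^{k+1}$.

- If $r\le8R$, then $\bar\omega(r)\le m$, so that $w_r\le E_2(8Rm+5)\le E_7(m)$. By (6), the bound is inherited from $X^k$.
- If $8R<r<8n$, then (d) gives
$$\alpha_{X^{k+1}}(r)\le\alpha_{Z'}(r-4R)\le2^{-\lambda r/2}\le\gamma_r^2\le\gamma_r/2.$$
- If $r\ge8n$, then $\alpha_{X^{k+1}}(r)=0$ by (a).

By (6), each finite-dimensional law of $X^k$ is eventually constant in $k$. These laws define a stationary process $X$, and any $N$ of its terms are independent fair bits. Every $X^k$ satisfies (2), by lemma 2.1. Hence $X$ satisfies (2).

Suppose that $h_k$ had a positive limit. For large $k$, step $k$ would then be skipped only if $1/\lambda_k<1/m_k$. As $\sum1/m_k<\infty$, the sum of $1/\lambda_k$ over the steps carried out would diverge. This contradicts (c). Thus $h_k\to0$.

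With $m=m_k$, relation (6) and the Markov property of $Y^k$ give

$$m^2h(X)\le H(X^k_{[1,m^2]})\le H(Y^k_{[1-m,m^2+m]})\le m\log m+(m^2+m)h_k.$$

Letting $k\to\infty$, we obtain $h(X)=0$.

For uniform margins, take independent copies $X^{(j)}$ of $X$ and form $\sum_{j\ge1}2^{-j}X_t^{(j)}$. This process has zero entropy, and any $N$ of its terms are independent and uniform. To check (1), first truncate the sum. Then treat the copies one at a time, using

$$\mathrm{cov}(f,g)=\mathbb E\,\mathrm{cov}(f,g\mid\mathcal G)+\mathrm{cov}(\mathbb E[f\mid\mathcal G],\mathbb E[g\mid\mathcal G]),$$

where $\mathcal G$ is generated by the remaining copies. As a function of the $j$-th copy, $f$ satisfies $V(f)\le2^{-j}u\,\mathrm{Lip}f$, whether the other copies are fixed or averaged. Summing (2) over $j$ and removing the truncation gives (1). □

### 4.3. Proof of proposition 1

Set

$$L=E_2(m),\quad\ell_0=L^5,\quad\nu=h/32,\quad K=\lceil13\lambda/\nu\rceil,\quad D=\lceil6K/\nu\rceil.$$

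Then $K-1\ge12\lambda/\nu$ and $K\le D\le85\lambda/\nu^2=O(m^3)$. We take $m_*$ large enough for the estimates below. In particular $3\ell_0\le\sqrt R$.

#### 4.3.1. Extraction of fair bits

This step uses the device of Elias [8]. Say that two words of length $L$ have the same *type* if they have the same first $m$ letters, the same last $m$ letters, and the same number of occurrences of each word of length $m+1$. By the Markov property, replacing a subword by another of the same type does not change the probability of a word.

There are at most $m^{2m}(L+1)^{m^{m+1}}$ types. Using the base 16 expansion of its cardinality, split each type into at most $15Lm$ *groups*, whose sizes are powers of 16. Number the words of a group of size $16^b$ by the strings of $4b$ bits.

The logarithm of the number of groups is at most $L/(4m)\le hL/4$. Words in one group are equally likely, and $H(Y_{[1,L]})\ge hL$. So the group of $Y_{[1,L]}$ satisfies $4\,\mathbb Eb\ge3hL/4$.

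Independently of $Y$, take two independent iid Bernoulli sequences: *marks* $M_t$ with parameter $1/L$, and *flags* $F_t$ with parameter $1/n$. The interval $[t,t+L)$ is a *slot* if $t$ is its only marked site. Slots are disjoint, and a slot starts at $t$ with probability at least $1/(3L)$. Define $S_t$ and $B_t$ as follows.

- If a slot starts at $t$, then $S_t$ records $M_t$ and the group of $Y_{[t,t+L)}$, and $B_t$ is the number of this word in its group.
- If $t$ is another site of a slot, then $S_t=(M_t,*)$ and $B_t$ is empty.
- If $t$ is in no slot, then $S_t=(M_t,Y_t)$ and $B_t$ is empty.

Put $Z_t=(S_t,F_t,B_t)$, and call $\Sigma=(S,F)$ the *environment*. The string $B_t$ has $4b_t$ bits, where $b_t$ is a function of $S_t$ and

$$0\le b_t\le Lm,\qquad\mathbb Eb_t\ge2\nu.\tag{7}$$

Given $\Sigma$, all these bits are independent and fair. To see this, fix the marks, use the replacement property of types on an interval that cuts no slot, and let the interval grow.

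Write $\tilde Y=(Y,M,F)$. Then $Z_t$ is a function of $\tilde Y_{(t-L,t+L)}$, and $\tilde Y_t$ is a function of $Z_{(t-L,t]}$. This provides the code $\Psi$. It also shows that $\alpha_Z(2L)=0$ and

$$h(Z)=h+H(M_0)+H(F_0).\tag{8}$$

The alphabet of $Z$ has at most $4(m^L+m+1)\le R$ letters.

Moreover, $Z$ is Markov of order $4L$. Indeed, $Z_{(-\infty,0]}$ and $Z_{[1,\infty)}$ are independent given $\tilde Y_{(-L,L]}$. They remain so after further conditioning on $Z_{(-2L,0]}$ and $Z_{[1,2L]}$, and these two blocks determine $\tilde Y_{(-L,L]}$.

#### 4.3.2. Parity checks

Split $B_t$ into four strings $a_t^-,a_t^+,x_t^-,x_t^+$, of $b_t$ bits each. We call the $a$'s *key bits* and the $x$'s *linear bits*.

Let $\mathcal R$ be the set of multiples of $D$ in $[n,2n]$. A *check* is a pair $c=(z,i)$, with centre $z\in\mathbb Z$ and radius $i\in\mathcal R$. Its *span* is $[z-i,z+i]$. It uses the strings $a_t^-,x_t^-$ for $z-i\le t<z$, and the strings $a_t^+,x_t^+$ for $z\le t\le z+i$.

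For each $i$ and each possible vector $(b_{z-i},\dots,b_{z+i})$ we shall fix a *table*, the same for all $z$. A table consists of a subset $\Lambda$ of the linear bits of the check and a $\pm1$-valued function $Q$ of its key bits. The value of the check is

$$\chi_c=(-1)^{\text{sum of the bits in }\Lambda}\;Q(\text{key bits}).\tag{9}$$

The *inner checks* of $c$ are those with the same centre and a smaller radius. A *product led by $c$* is $\chi_c$ multiplied by the values of any set of inner checks. It again has the form (9), and we say that it *involves* the bits in its set $\Lambda$.

A subinterval $G$ of the span is *outer* if $|G|\ge\ell_0$ and all its points are at distance less than $3K|G|$ from the same end of the span. The check $c$ is *active* if the following three conditions hold.

**(A1)** Its centre is the only flagged site of its span.

**(A2)** Every product led by $c$ involves a linear bit in every outer interval.

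**(A3)** Let $\ell_0\le\ell\le i$. Let $a''$ be the key bits of $c$ at the last $\ell$ sites of its span, and $a'$ its other key bits. Consider any product led by $c$ whose factors all have radius larger than $i-\ell$. For uniform $a',a''$, its function $Q$ satisfies

$$|\mathbb E[\phi(a')\psi(a'')Q(a',a'')]|\le2^{-\nu\ell/3}\quad\text{for all }|\phi|,|\psi|\le1.$$

The same holds with the first $\ell$ sites in place of the last $\ell$ sites.

Once the tables are fixed, whether a check is active depends only on the environment in its span. By (A1), active checks with different centres use disjoint sets of bits. Also by (A1), at most one active check has a given right end, and at most one has a given left end.

#### 4.3.3. Choice of the tables

**Lemma 4.1.** *The tables can be chosen so that the expected number of active checks with centre 0 is at least $1/(240D)$.*

*Proof.* Choose all sets $\Lambda$ and all functions $Q$ independently and uniformly at random. Fix a check $c=(0,i)$.

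Let $G$ be an interval of length $\ell\ge\ell_0$. Split it into residue classes modulo $2L$. Within each class the $b_t$ are independent, so (7) and Hoeffding's inequality give

$$\mathbb P\Big(\sum_{t\in G}b_t<\nu\ell\Big)\le2L\exp\Big(-\frac{\nu^2\ell}{2L^3m^2}\Big)\le2Le^{-\ell/L^4}.$$

There are at most $6K\ell$ outer intervals of length $\ell$. Now fix $S$ such that $\sum_{t\in G}b_t\ge\nu|G|$ for every outer interval $G$.

An outer interval $G$ of length $\ell$ meets the spans of at most $3K\ell/D\le\nu\ell/2$ inner checks. Identify sets of bits with vectors over $\mathbb F_2$. The restriction to $G$ of the set $\Lambda$ of $c$ is uniform in a space of dimension at least $\nu\ell$, and is independent of the inner tables. Condition (A2) fails on $G$ only if this vector is a linear combination of the inner ones. This has probability at most $2^{-\nu\ell/2}$.

For (A3) we use the standard estimate for a random sign matrix; compare Chor and Goldreich [2]. Fix $\ell$, an end of the span, and one of the at most $2^{\ell/D}$ products concerned. Its function $Q$ is a $u\times v$ matrix of independent fair signs. The first and the last $\ell$ sites of the span form disjoint outer intervals, so $u,v\ge2^{\nu\ell}$. It suffices to consider $\pm1$-valued $\phi$ and $\psi$. By Hoeffding's inequality, the bound in (A3) fails with probability at most

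$$2^{u+v}\exp\big(-uv\,2^{-2\nu\ell/3}/2\big)\le e^{-\max(u,v)}\le2^{-\nu\ell}.$$

Altogether, (A2) or (A3) fails with probability at most

$$\sum_{\ell\ge L^5}\Big(12KL\ell\,e^{-\ell/L^4}+(6K\ell+2)\,2^{-\nu\ell/2}\Big)\le\frac12.$$

Hence there are fixed tables for which the expected number of radii satisfying (A2) and (A3) is at least $|\mathcal R|/2\ge n/(4D)$. Condition (A1) is independent of $S$. Its probability is at least $n^{-1}(1-1/n)^{4n}\ge1/(60n)$. □

#### 4.3.4. The process $Z'$, its marginals and its entropy

Fix these tables. For a finite set $\mathcal C$ of active checks, put

$$\Pi(\mathcal C)=\prod_{c\in\mathcal C}(1+\chi_c).$$

By (A2), and because different centres use disjoint bits, every nonempty product of values of active checks involves a linear bit. Expanding $\Pi(\mathcal C)$, we obtain

$$\mathbb E[\Pi(\mathcal C)\mid\Sigma,\text{ key bits}]=1.\tag{10}$$

Define $Z'$ as follows. Its environment has the law of $\Sigma$. Given the environment, its bits are fair bits conditioned on $\chi_c=1$ for every active check $c$. This conditioning is done separately for each centre, on finitely many bits, so it is well defined. The rule commutes with translations, so $Z'$ is stationary. If $\phi$ depends only on the coordinates in $[-p,p]$, then (10) gives

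$$\mathbb E\phi(Z')=\mathbb E[\phi(Z)\,\Pi(\mathcal C_p)],\tag{11}$$

where $\mathcal C_p$ is the set of active checks with centre in $[-p-2n,p+2n]$.

*The Markov property.* Give each inactive check the factor 1. Then every factor in (11) is a function of $Z$ on an interval of at most $4n+1$ sites. So the density is the product of a function of $Z_{(-\infty,4n]}$ and a function of $Z_{[1,\infty)}$. Such a density preserves the conditional independence of the two sides given $Z_{[1,4n]}$. Thus $Z'$ is Markov of order $4n$.

*Proof of (b).* Consider an active check with right end $y$. The intervals

$$(y-2^{j+1}\ell_0,\;y-2^j\ell_0],\qquad0\le j\le\log(n/\ell_0),$$

are disjoint and outer. There are more than $\frac12\log n$ of them, so one of them misses $I$. By (A2), every nonconstant term in the expansion of $\Pi(\mathcal C_p)$ involves a linear bit outside $I$. It therefore contributes zero to (11) when $\phi$ depends only on $Z_I$.

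*Proof of (c).* The environment on $[1,p]$ determines the active checks whose span lies in $[1,p]$. By (10), if there are $k$ of them, they divide the number of possible bit configurations by $2^k$. Hence

$$H(Z'_{[1,p]})\le H(Z_{[1,p]})-\mathbb Ek.$$

Lemma 4.1 and (8) give

$$h(Z')\le h+H(M_0)+H(F_0)-\frac1{240D}\le h-\frac1{480D}.$$

The last step uses $n\ge L$ and $D=O(m^3)$. Since $D\le85\lambda/\nu^2$, (c) holds with $c_0=10^{-8}$.

#### 4.3.5. The mixing bound

Let $r\ge R$. Let $|f|,|g|\le1$ depend on the coordinates in $[-p,0]$ and $[r,p]$ respectively. Split $\mathcal C_p$ into three sets:

- $\mathcal C^-$, the checks with span in $(-\infty,r/3]$;
- $\mathcal C^+$, the checks with span in $[2r/3,\infty)$;
- $\mathcal C^0$, the other checks.

Put $\Pi^\pm=\Pi(\mathcal C^\pm)$. As $r/3\ge2L$, the variables $f(Z)\Pi^-$ and $g(Z)\Pi^+$ are independent. Order $\mathcal C^0$ by nondecreasing radius. Telescoping the product in (11) gives

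$$\mathbb E[f(Z')g(Z')]-\mathbb E[f\Pi^-]\,\mathbb E[g\Pi^+]=\mathbb E\sum_{c\in\mathcal C^0}\Delta_c,\tag{12}$$

where

$$\Delta_c=\mathbb E\Big[fg\,\Pi^-\Pi^+\chi_c\prod_{c'\in\mathcal C^0,\ c'<c}(1+\chi_{c'})\ \Big|\ \Sigma\Big].$$

Fix $\Sigma$ and $c=(z,i)\in\mathcal C^0$. Apart from $\chi_c$, the factors with centre $z$ in $\Delta_c$ are exactly those of the active inner checks of $c$. The factors with other centres form a probability density on bits that $c$ does not use. We may therefore fix all bits not used by $c$. It remains to bound, uniformly in these bits,

$$\mathbb E\Big[fg\,\chi_c\prod_{c'\text{ active and inner}}(1+\chi_{c'})\Big],\tag{13}$$

where the expectation is over the bits of $c$.

Suppose that $z\le r/2$. The case $z>r/2$ is symmetric, with left ends in place of right ends. Let $y=z+i$ be the right end of the span. Since $c\notin\mathcal C^-$, we have $y>r/3$.

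*First case: $y\le Kr$.* Let $G$ be the intersection of the span with $[1,r-1]$. If $z-i\ge1$, then $G$ is the whole span. Otherwise $G=[1,\min(y,r-1)]$. Its length is then at least $r/3\ge\ell_0$, and its points are at distance less than $Kr\le3K|G|$ from $y$. In both situations $G$ is outer.

Expand the product in (13). By (A2), every term involves a linear bit in $G$, on which $f$ and $g$ do not depend. Thus $\Delta_c=0$.

*Second case: $y>Kr$.* Put $\ell=y-r+1$. Then $(K-1)r<\ell\le i$, and $[r,y]$ consists of the last $\ell$ sites of the span.

Let $\tilde\Pi$ be the product of the factors of the active inner checks that end before $r$. The other inner checks have radius larger than $i-\ell$, and there are at most $\ell/D$ of them. Expanding their factors writes (13) as a sum of at most $2^{\ell/D}$ terms $\mathbb E[f\tilde\Pi g\chi]$, where $\chi$ is a product covered by (A3).

In such a term, first integrate the linear bits. The parity in $\chi$ splits into a factor on the sites before $r$ and a factor on $[r,y]$. The term becomes

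$$\mathbb E[\phi(a')\psi(a'')Q(a',a'')].$$

Here $|\psi|\le1$, and $|\phi|\le1$ by (10) applied to $\tilde\Pi$. Condition (A3) now gives

$$|\Delta_c|\le2^{\ell/D-\nu\ell/3}\le2^{-\nu\ell/6}.$$

At most one active check has a given right end. Adding the symmetric case, we see that (12) is bounded in absolute value by

$$\epsilon=2\sum_{\ell>(K-1)r}2^{-\nu\ell/6}\le\frac{18}{\nu}\,2^{-2\lambda r}.$$

Apply (12) also with $f=1$ and with $g=1$, and recall that $\mathbb E\Pi^\pm=1$. We obtain

$$|\mathrm{cov}(f(Z'),g(Z'))|\le3\epsilon\le2^{-\lambda r}.$$

This proves (d).

Finally, if $r\ge4n$ and $z\le r/2$, then $y\le r/2+2n\le r$. Only the first case occurs, and the same is true when $z>r/2$. So (12) vanishes and $\alpha_{Z'}(4n)=0$. This completes the proof of (a). □

### 4.4. Proof of theorem 2

Let $X$ be the binary process of section 4.2, for $\omega\equiv c$. Take fair bits $\xi_t$ and uniform variables $U_t,U_t'$, all independent and independent of $X$. With $\oplus$ denoting addition modulo 2, put

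$$\mathbf Y_t=\tfrac12\big(\xi_t+U_t,\ (\xi_t\oplus X_t)+U_t'\big).$$

Given $X$, these vectors are independent with laws $C_{X_t}$. Both copulas have uniform margins, and their average is the uniform law on the square. Since any $N$ terms of $X$ are independent fair bits, the first property follows.

In (1), conditional independence gives $\mathrm{cov}(f,g)=\mathrm{cov}(\mathbb E[f\mid X],\mathbb E[g\mid X])$. Moreover $V(\mathbb E[f\mid X])\le u\,\mathrm{Lip}f$, and similarly for $g$. So (2) yields η-dependence.

The quadrant of $\mathbf Y_s$ determines $X_s$. Since $h(X)=0$, the quadrants up to time $t-k$ determine $X_t$. The triple $(\xi_t,U_t,U_t')$ is independent of $X$ and of the past of $\mathbf Y$, which gives the second property. □

### 4.5. Proof of theorem 3

Let $F$ be Smale's horseshoe diffeomorphism of the sphere [15]. There is a homeomorphism $\pi$ from $\{0,1\}^{\mathbb Z}$ onto an invariant set, conjugating the shift to $F$. For some $\vartheta<1$, sequences that agree on $[-k,k]$ have images at distance at most $C\vartheta^k$.

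Let $X$ be the binary process of section 4.2 for $\omega\equiv1$, and let $\mu$ be the law of $\pi(X)$. It is invariant and has zero entropy. It is mixing and is not a point mass, so it has no atoms.

Normalize $\|\phi_j\|_{C^\beta}\le1$. Put $r=\min_j(n_{j+1}-n_j)$ and $k=\lfloor r/3\rfloor$. Up to a uniform error $C\vartheta^{\beta k}$, the function $\phi_j\circ F^{n_j}\circ\pi$ equals a function bounded by 1 of the coordinates in $[n_j-k,n_j+k]$. These intervals are separated by gaps of at least $r/3$, and any product of the approximating functions has $V\le2p(2k+1)$.

Applying (2) $p-1$ times separates the factors. The total error is at most $C(\vartheta^{\beta k}+r2^{-r/3})$, where $C$ depends only on $p$ and $\beta$. □
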